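# Exact Dimension Recovery under the Cumulative Ordered Spike-and-Slab Prior in Joint Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint latent space models explain a network and the attributes of its nodes through one set of latent positions, whose dimension is rarely known. Lv, Tang and Zhang (2025) infer this dimension with a cumulative ordered spike-and-slab (COSS) prior. They prove that the posterior dimension is at most a constant multiple of the true one, and they regard exact recovery as generally unattainable. We prove that the posterior selects the true dimension exactly. Our first theorem covers their hyperparameters as well as much milder penalties. It allows the true dimension to grow polynomially with the number of nodes $n$. For bounded dimension and at most $n/\log n$ attributes, it reaches the smallest order of network signal that any method can detect. Our second theorem shows that strong factors need no growing penalty at all. For any fixed hyperparameters, the posterior probability of a wrong dimension is at most $e^{-c\sqrt n}$, and the exponent cannot be improved in general beyond logarithms. For strong factors we also remove the logarithm from the posterior contraction rate.

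## 1 Introduction

Latent space models describe a network by placing its nodes in a Euclidean space of low dimension (Hoff et al., 2002; Ma et al., 2020). When the nodes also carry attributes, such as responses to test items, a joint latent space model (JLSM) lets the same positions generate both kinds of data (Zhang et al., 2022). The dimension $k_0$ is then read as the number of underlying traits, so its exact value matters.

Bayesian treatments usually start from too many columns and let a shrinkage prior switch some of them off (Ročková and George, 2016; Legramanti et al., 2020). For network models, the available guarantees only limit the overshoot. Loyal and Chen (2025) proved a result of this kind for generalized linear eigenmodels. Lv, Tang and Zhang (2025), henceforth LTZ, introduced the COSS prior for the JLSM. Their main theorem states that the number $K^*$ of active columns satisfies
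$$\mathbb E_0\Pr(K^*>C_1k_0\mid A,Y)\to0$$
for some $C_1>1$. It assumes $k_0=o(\log n)$ and a prior log-odds penalty of order $n\log n$ per column. Their supplement excludes underestimation for bounded $k_0$, after truncating all priors to compact sets. Their Remark 1 describes $C_1=1$ as generally unattainable, because the leading constants of the penalty and of the marginal likelihood cannot be compared.

Exact recovery is known for sparse Gaussian factor models (Gao and Zhou, 2015; Ohn and Kim, 2022; Ohn et al., 2024). Those results use priors whose penalty on the dimension grows with the size of the problem. More recently, Zhou et al. (2026) developed COSS samplers for graded response models. Mauri and Dunson (2026) showed that an empirical Bayes method shrinks superfluous Gaussian factors, without placing a posterior on their number. Non-Bayesian selectors include the information criterion of Chen and Li (2022) and the network cross-validation of Wang and Wang (2026). We know of no earlier proof of exact posterior recovery in a latent space network model.

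Our analysis differs from that of LTZ in that it computes the leading term of the marginal likelihood. This term is the same for the true dimension and for larger ones, so it cancels from the Bayes factor. Comparing prior masses through their ratio goes back at least to Ghosal et al. (2008). The work here lies in doing so for singular, non-Gaussian models with unbounded priors. For fixed hyperparameters we need a much finer comparison, accurate to $o(\sqrt n)$ between log marginal likelihood ratios of order $n\log n$.

We make four contributions.

1. We prove exact recovery for the prior of LTZ, with no truncation and with any constant in their penalty.
2. We reduce the required penalty to order $nk_0$, allow $k_0$ up to $n^{1/4}/\log n$, and reach the optimal order of network signal. We also recover dimensions that are visible only through the attributes.
3. For strong factors we prove exact recovery with arbitrary fixed hyperparameters. When there are at most $\sqrt n$ attributes, we determine the error exponent up to logarithms.
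4. For strong factors we obtain the contraction rate $n^{-1/2}$ with no logarithm, together with an entrywise rate.

Sections 2 and 3 recall the model and the prior. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 The Joint Latent Space Model

We observe $X=(A,Y)$, where $A$ is the adjacency matrix of an undirected graph on $n$ nodes and $Y$ is an $n\times q$ matrix of attributes. The case $q=0$ is allowed. Given the parameters, all observations are independent.

**Network model.** For $i<i'$, the edge $A_{ii'}$ is Bernoulli with log-odds $\Theta^A_{ii'}=\alpha_i+\alpha_{i'}+z_i^\top z_{i'}$.

**Node attribute model.** The attribute $Y_{ij}$ has density $\exp[\{y\Theta^Y_{ij}-b(\Theta^Y_{ij})\}/\phi_j]$ with respect to a base measure, where $\Theta^Y_{ij}=\gamma_j+\beta_j^\top z_i$. The function $b$ may depend on $j$.

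Let $Z$ and $B$ have rows $z_i^\top$ and $\beta_j^\top$. Write $\xi=(\alpha,Z,\gamma,B)$ and $\Theta(\xi)=[\Theta^A,\Theta^Y]\in\mathbb R^{n\times(n+q)}$, with the unobserved diagonal of $\Theta^A$ given by the same formula. For an orthogonal matrix $O$ and a vector $w$, the *rigid motion*
$$z_i\mapsto O(z_i-w),\quad \beta_j\mapsto O\beta_j,\quad \alpha_i\mapsto\alpha_i+w^\top z_i-\tfrac12\|w\|^2,\quad \gamma_j\mapsto\gamma_j+w^\top\beta_j \tag{1}$$
preserves $\Theta$ and Lebesgue measure.

The true parameter $\xi_0$ has $k_0$ columns and law $P_0$, and $\Theta_0=\Theta(\xi_0)$. By (1) we take $Z_0$ centred. Define
$$\Lambda=Z_0^\top Z_0,\qquad S=\Lambda+B_0^\top B_0,\qquad \bar\Lambda=I+\Lambda,\qquad \Omega=S+n\bar\Lambda^{-1}.$$
The *network signal* is $\lambda_0=\lambda_{\min}(\Lambda)$. The *joint signal* is $\zeta_0=\lambda_{\min}(\Lambda S)\ge\lambda_0^2$.

## 3 Dimension Selection via Cumulative Shrinkage

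Fix a truncation level $k$. Draw independently $v_1\sim\mathrm{Beta}(\kappa,1)$ and $v_2,\dots,v_{k-1}\sim\mathrm{Beta}(a,1)$. Set $v_k=1$ and $1-\pi_h=\prod_{l\le h}(1-v_l)$. The COSS prior is
$$\theta_h\mid\pi_h\sim(1-\pi_h)\,\mathrm{IG}(a_\theta,b_\theta)+\pi_h\delta_0,\qquad z_{ih}\mid\theta_h\sim N(0,\theta_h).$$
The entries of $\alpha,\gamma,B$ have independent centred Gaussian priors. Their three variances and $a_\theta,b_\theta$ are arbitrary fixed positive numbers. As in the theory of LTZ, the spike is a point mass at zero and the dispersions are known. The active dimension is $K^*=\#\{h:\theta_h>0\}$, which is at most $k-1$.

The hyperparameters $\kappa$ and $a$ enter our results through the *penalty*
$$p=\log(1+\kappa)+k_0\log(1+a).$$
It is the prior cost of one column beyond the true number.

**Proposition 1 (Prior odds).** *If $1\le k_0<k\le n$ and $a\ge1/n$, then for all $0\le s<k$,*
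$$\frac{\Pr(K^*=s)}{\Pr(K^*=k_0)}\le\exp\{(k_0-s)p+C(s+1)k_0\log n\}.$$

LTZ take $k=\lceil n^\lambda\rceil$ and $\kappa=k^{1+\delta_n}$ with $\delta_n\asymp n$, so that $p\asymp n\log n$.

## 4 Theoretical Guarantees

Let $M$ be a fixed constant. The first two assumptions are used throughout, and they hold in the setting of LTZ.

**Assumption 1 (Growth).** $1\le k_0<k\le n$, $q\le Mn$, $\kappa>0$ and $a\ge1/n$.

**Assumption 2 (Boundedness).** The quantities $|\alpha_{0i}|$, $|\gamma_{0j}|$, $\|z_{0i}\|$, $|\beta_{0jh}|$ and $|z_{0i}^\top\beta_{0j}|$ are at most $M$, and $\phi_j\in[1/M,M]$. Each $b$ belongs to a fixed finite list and satisfies $0<b''(x)\le Me^{M|x|}$ on $\mathbb R$.

### 4.1 Exact Recovery of the Latent Dimension

Weak dimensions must not be concentrated on very few nodes or attributes.

**Assumption 3 (Spread at level $N$).** For every set $I$ of at most $N$ nodes and every set $I'$ of at most $N$ attributes,
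$$\sum_{i\in I}z_{0i}z_{0i}^\top\preceq\bar\Lambda/8,\qquad \sum_{j\in I'}\beta_{0j}\beta_{0j}^\top\preceq\Omega/8.$$

This holds if all leverages $z_{0i}^\top\bar\Lambda^{-1}z_{0i}$ and $\beta_{0j}^\top\Omega^{-1}\beta_{0j}$ are at most $1/(8N)$. In particular, it holds whenever $\lambda_0\ge8M^2k_0N$.

**Theorem 1 (Exact recovery).** *There is a constant $C_0$ for which the following holds for all large $n$. Put*
$$r_n=k_0\Big(1+\frac{n\log n}{p}\Big),\qquad N=C_0\,r_n^{3/2}(n\log n+p)^{1/2}.$$
*Suppose that $N\le n/\log n$ and that Assumptions 1–3 hold.*

*(a) If $p\ge C_0k_0(n+q\log n)$, then $\mathbb E_0\Pr(K^*>k_0\mid X)\le e^{-n}$. If also $\zeta_0\ge C_0p$, then*
$$\mathbb E_0\Pr(K^*\ne k_0\mid X)\le e^{-n}.\tag{2}$$

*(b) If $p\ge C_0k_0n$ and $\lambda_0^2\ge C_0(p+q\log n)$, then (2) holds.*

The first claim in (a) gives $C_1=1$ with no lower bound on the signal. For the hyperparameters of LTZ we have $r_n\asymp k_0$ and $N\asymp k_0^{3/2}\sqrt{n\log n}$, so (b) yields the following.

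**Corollary 1 (The prior of LTZ).** *Let Assumptions 1 and 2 hold with $\log\kappa\asymp n\log n$, $a$ fixed and $k_0=o(\log n)$. If $\lambda_0\ge Ck_0^{5/2}\sqrt{n\log n}$ for a large constant $C$, then (2) holds.*

For bounded $k_0$, this is the order of signal under which LTZ obtain $k_0\le K^*\le C_1k_0$ with truncated priors.

**Remark 1.** For bounded $k_0$, a penalty $Cn\log n$ with $C$ large enough outweighs the whole marginal likelihood and excludes overestimation directly, in the spirit of Ohn and Kim (2022). Theorem 1 needs only a penalty of order $nk_0$, and this lowers the required signal. The choice $\kappa=a=e^{C_0n}$ does not involve $k_0$. Under Assumption 3 it gives (2) for every $k_0\le n^{1/4}/\log n$, once $\lambda_0^2\ge C(nk_0+q\log n)$.

For bounded $k_0$ and $q\le n/\log n$, the last condition reads $\lambda_0\ge C\sqrt n$. A standard second moment argument (see Perry et al., 2018) shows that no condition on $\lambda_0$ alone can be of smaller order.

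**Proposition 2 (Detection limit).** *Let $\xi_0$ satisfy Assumptions 1 and 2, with $k_0\le M$ and $\lambda_0\ge n/M$. For every $\delta>0$ there is $c>0$ with the following property. For large $n$ and any estimator of the dimension, there is a $(k_0+1)$-dimensional truth with network signal at least $c\sqrt n$ such that the error probabilities under the two truths sum to at least $1-\delta$. This truth has bounded parameters and satisfies Assumption 3 at level $n/\log n$.*

**Remark 2.** Informative attributes overcome this limit. Let $k_0$ be bounded, $q\asymp n/\log n$, $B_0^\top B_0\succeq cqI$ and $p=Cn$. Then $\zeta_0\ge cq\lambda_0$. Under Assumption 3, part (a) gives exact recovery as soon as $\lambda_0\ge C'\log n$.

### 4.2 Exact Recovery with Fixed Hyperparameters

Both Theorem 1 and the theory of LTZ use hyperparameters that are exponentially large in $n$. For strong factors this is unnecessary.

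**Assumption 4 (Strong factors).** $k_0\le M$ and $\lambda_0\ge n/M$. The second, third and fourth derivatives of each $b$ are bounded, as they are for Gaussian and Bernoulli attributes.

**Theorem 2 (Exact recovery with a fixed prior).** *Let Assumptions 1, 2 and 4 hold, and let $k$, $\kappa$ and $a$ be fixed. There is $c>0$ such that, with $P_0$-probability $1-O(n^{-K})$ for every $K$,*
$$\Pr(K^*\ne k_0\mid X)\le e^{-c\sqrt n}.$$
*If $q\le\sqrt n$ and $k\ge k_0+2$, then with $P_0$-probability tending to one,*
$$\Pr(K^*=k_0+1\mid X)\ge e^{-\sqrt n\log^Cn}.$$

The network forces a superfluous column to have variance $\theta_h=O(n^{-1/2})$, and the inverse gamma slab gives this range probability $e^{-c\sqrt n}$. The slab thus acts as a non-local prior in the sense of Johnson and Rossell (2010). The difficulty is to show that fitting noise with $n+q$ further parameters cannot repay so small a cost. The lower bound shows that estimates accurate only to a factor $e^{O(n)}$ cannot decide this.

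### 4.3 Posterior Contraction Rate

**Theorem 3 (Contraction without a logarithm).** *Let Assumption 4 hold, together with the hypotheses of Theorem 1(b), Corollary 1 or Theorem 2. Then*
$$\mathbb E_0\Pr\Big(\tfrac1n\|\Theta-\Theta_0\|_F\le\frac C{\sqrt n},\ \ \max_{i,j}|\Theta_{ij}-\Theta_{0,ij}|\le\frac{\log^Cn}{\sqrt n}\ \Big|\ X\Big)\to1.$$

The root-mean-squared Hellinger distance therefore contracts at rate $n^{-1/2}$, compared with $(\log k/n)^{1/2}$ in Theorem 2 of LTZ. For strong factors, not knowing the dimension costs nothing in the rate. The bound holds for the natural parameters themselves, without truncating the priors.

## 5 Conclusion

The COSS posterior recovers the latent dimension exactly. A penalty of order $nk_0$ suffices for weak factors, and fixed hyperparameters suffice for strong ones.

Several questions remain open. Without Assumption 3, our proof gives only $K^*\le k_0+Cnk_0\log n/p$, which reproduces the bound of LTZ for their hyperparameters. We do not know whether the term $q\log n$ in Theorem 1(a) is necessary. Theorem 2 requires a fixed truncation level. Finally, like the theory of LTZ, our results do not cover sparse networks, unknown dispersions, or the positive spike variance used in their sampler.

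---

# Supplementary Material

## A Preliminaries

### A.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. Constants $c,C$ may change from line to line and never depend on $C_0$. Throughout, $n$ is large.

Let $\mathcal I$ index the observed entries. For $e\in\mathcal I$, let $X_e$ be $A_{ii'}$ or $Y_{ij}/\phi_j$, with cumulant function $b_e$. Arrays on $\mathcal I$ are extended by zero, and $\langle T,T'\rangle=\sum_{e\in\mathcal I}T_eT_e'$. Put
$$E_e=X_e-b_e'(\Theta_{0e}),\qquad d_e(x)=b_e(\Theta_{0e}+x)-b_e(\Theta_{0e})-xb_e'(\Theta_{0e}).$$
The log-likelihood ratio of $\Theta_0+\Delta$ against $\Theta_0$ is
$$\ell(\Delta)=\langle E,\Delta\rangle-\sum_e d_e(\Delta_e),$$
and $\ell^A$ is its network part. With $\chi(x)=\min(x^2,|x|)$, we have $c\chi(x)\le d_e(x)\le Cx^2e^{M|x|}$ and $\chi(x)\le4\chi(x+y)+4y^2$.

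Given $K^*=s$, the prior is the law $\Pi_s$ with $s$ independent slab columns. Write $\Delta=\Theta(\xi)-\Theta_0$, which has rank at most $s+k_0+2$, and put $m_s=\int e^{\ell(\Delta)}d\Pi_s$. Under $\Pi_s$, the matrix $\tilde Z=Z\,\mathrm{diag}(\theta)^{-1/2}$ has independent standard normal entries.

The *clipped loss* is $\mathcal L(\Delta)=\sum_{i,j}\min(\Delta_{ij}^2,1)$, summed over the whole matrix. A *block* $\mathsf b=(G,G')$ consists of a set $G$ of nodes and a set $G'$ of attributes. The submatrix $\Delta_{\mathsf b}$ has rows $G$ and columns $G\cup G'$. The matrix $J$ centres vectors indexed by $G$. Finally, let
$$\mathcal V=\frac{n+q}2\log n+\frac n2\log\det(\bar\Lambda\Omega/n)+\frac q2\log\det\bar\Lambda .$$
Note that $0\le\mathcal V\le Cnk_0\log n$ and $\Omega\succeq\sqrt n\,I$.

### A.2 Published results used

- **(F1)** Any $m\ge d\ge2$ polynomials of degree at most two in $d$ real variables have at most $(100m/d)^d$ sign patterns in $\{-,0,+\}^m$ (Matoušek, 2002, Theorem 6.2.1).
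- **(F2)** An $n\times O(n)$ matrix with independent, centred, uniformly sub-Gaussian entries has operator norm at most $C\sqrt n$ with probability at least $1-e^{-3n}$ (Vershynin, 2018, Theorem 4.4.5).
- **(F3)** For a vector $x$ with such entries, $\Pr(|x^\top Ux-\mathbb Ex^\top Ux|>t)\le2\exp\{-c\min(t^2/\|U\|^2,\,t/\|U\|_{\rm op})\}$ (Rudelson and Vershynin, 2013).
- **(F4)** For matrices of the same size, $\min_O\|UO-U_0\|^2\le C\|UU^\top-U_0U_0^\top\|^2/\lambda_{\min}(U_0^\top U_0)$, where $O$ ranges over orthogonal matrices (Tu et al., 2016, Lemma 5.4).

## B Proof of the Prior Property (Proposition 1)

Let $p_h=\log(1+\kappa)+(h-1)\log(1+a)$, so that $p=p_{k_0+1}$. For $v\sim\mathrm{Beta}(a,1)$, the moment $\mathbb E(1-v)^j=\prod_{i\le j}i/(a+i)$ lies between $(1+a)^{-j}$ and $j^j(1+a)^{-j}$. Since $1-\pi_h$ decreases in $h$,
$$\Pr(K^*=s)\le k^s\,\mathbb E\prod_{h\le s}(1-\pi_{h\wedge(k_0+1)})\le n^{s(k_0+2)}\exp\Big(-\sum_{h\le s}p_{h\wedge(k_0+1)}\Big).$$
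Since $\pi_h\ge v_{k_0+1}$ for $h>k_0$,
$$\Pr(K^*=k_0)\ge\mathbb Ev_{k_0+1}^k\ \mathbb E\prod_{h\le k_0}(1-\pi_h)\ge\frac a{a+k}\exp\Big(-\sum_{h\le k_0}p_h\Big).$$
Divide, and use $p_h\le p$ for $h\le k_0$. ∎

## C Proof of Exact Recovery with a Penalty

**Outline.** Lemma S1 finds a large block on which $\Delta$ is bounded. Lemma S2 provides tests that lose no logarithm on that block. Lemmas S3 and S4 then bound the marginal likelihoods from both sides, with the same leading term $\mathcal V$.

### C.1 Technical lemmas

**Lemma S1 (Trimming).** *If $\Delta$ has rank at most $r$ and $\mathcal L(\Delta)\le t$, one can delete at most $4r\sqrt t$ rows and $4r\sqrt t$ columns so that all remaining entries lie in $[-1,1]$.*

*Proof.* Call an entry heavy if its absolute value exceeds $(2r)^{-1/2}$. There are at most $2rt$ heavy entries. Delete every row and column with more than $\sqrt t$ of them. This removes at most $2r\sqrt t$ of each.

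While a remaining entry has $|\Delta_{ij}|>1$, record it. Then delete the rows that are heavy in column $j$ and the columns that are heavy in row $i$. Each step removes at most $\sqrt t$ of each, including row $i$ and column $j$.

Suppose there were $2r$ steps. Take the submatrix whose diagonal consists of the recorded entries, and divide each row by its diagonal entry. The resulting matrix $U$ has trace $2r$ and $\|U\|^2<4r$. Hence $\operatorname{rank}U\ge(\operatorname{tr}U)^2/\|U\|^2>r$, a contradiction. (This use of the trace is classical; see Alon, 2009.) ∎

**Lemma S2 (Tests).** *There is an event $\mathcal A$ with $P_0(\mathcal A^c)\le e^{-2n}$ such that, for every $\xi$ with $s\le n$ columns:*

*(i) $P_\xi(\mathcal A)\le\exp\{C(s+1)n\log n-c\mathcal L(\Delta)\}$;*

*(ii) $P_\xi(\mathcal A)\le\exp\{C(s+k_0)n-c\|\Delta_{\mathsf b}\|^2\}$ for every block with $\|\Delta_{\mathsf b}\|_\infty\le1$.*

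*Proof.* Let $\tilde E_e=\tanh X_e-\mathbb E_0\tanh X_e$. The derivative of $\mathbb E\tanh X_e$ in the natural parameter is $\frac12\mathbb E(X_e-X_e')(\tanh X_e-\tanh X_e')\ge0$, where $X_e'$ is an independent copy. Within distance one of $\Theta_{0e}$, the variance of $X_e$ is bounded below and its fourth moment is bounded above. By the Paley–Zygmund inequality, the derivative there is at least some $c_1>0$.

Suppose each $T_e$ lies between $0$ and $\operatorname{sign}(\Delta_e)\min(|\Delta_e|,1)$. Then $\mathbb E_\xi\langle\tilde E,T\rangle\ge c_1\|T\|^2$. By Hoeffding's inequality, the test that rejects when $\langle\tilde E,T\rangle>c_1\|T\|^2/2$ has both error probabilities at most $\exp(-c_1^2\|T\|^2/8)$.

Let $T(\xi)$ be obtained by clipping $(\Delta_e)_{e\in\mathcal I}$ to $[-1,1]$ and rounding toward zero to multiples of $1/n$. Then $\|T(\xi)\|^2\ge\mathcal L(\Delta)/4-Cn$. This array is determined by the signs of the quadratic polynomials $\Delta_e-j/n$, $|j|\le n$. By (F1) it takes at most $e^{C(s+1)n\log n}$ values.

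Let $\mathcal A$ be the event that $\|\tilde E\|_{\rm op}\le C\sqrt n$ and that, for every $s$, no test with $\|T(\xi)\|^2\ge C'(s+1)n\log n$ rejects. For large $C'$, (F2) and a union bound give $P_0(\mathcal A^c)\le e^{-2n}$. Claim (i) follows from the type II error bound.

For (ii), let $T=\Delta$ on the observed entries of the block and zero elsewhere. Then $\|T\|^2\ge(\|\Delta_{\mathsf b}\|^2-n)/2$. On $\mathcal A$, the rank bound gives $\langle\tilde E,T\rangle\le C\sqrt{n(s+k_0)}\,\|\Delta_{\mathsf b}\|$. So this test accepts on $\mathcal A$ once $\|\Delta_{\mathsf b}\|^2\ge Cn(s+k_0)$. For smaller values (ii) is trivial. ∎

**Lemma S3 (Lower bound).** *For $k_0\le s\le\sqrt n$ and all data, $m_s\ge\exp(-\mathcal V-Cns)$.*

*Proof.* Pad the truth with zero columns, which leaves $\mathcal V$ unchanged. Rotate it so that $\Lambda$ is diagonal. Let
$$z_i=z_{0i}+\Omega^{-1/2}x_i,\quad\beta_j=\beta_{0j}+\bar\Lambda^{-1/2}y_j,\quad\alpha_i=\alpha_{0i}+x_i'/\sqrt n,\quad\gamma_j=\gamma_{0j}+y_j'/\sqrt n,$$
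where all new coordinates are independent and uniform on $[-\frac12,\frac12]$. Then $\xi$ is uniform on a set of log-volume
$$-\tfrac{n+q}2\log n-\tfrac n2\log\det\Omega-\tfrac q2\log\det\bar\Lambda.$$
By Jensen's inequality, $\log m_s$ is at least this log-volume plus $\mathbb E\ell(\Delta)+\mathbb E\log\pi(\xi)$, where $\pi$ is the prior density.

Each observed $\Delta_e$ has mean zero and consists of a linear part and a bilinear part. The linear part has variance at most $2/n$ plus two leverages. Each leverage is at most one, and these variances sum to at most $Cns$. The bilinear part has matrix $\Omega^{-1}$ or $\Omega^{-1/2}\bar\Lambda^{-1/2}$, of operator norm at most $n^{-1/2}$. It is therefore bounded by one and has variance at most $s/n$.

Hoeffding's lemma now gives $\mathbb Ee^{2M|\Delta_e|}\le C$, and Khintchine's inequality gives $\mathbb E\Delta_e^4\le C(\mathbb E\Delta_e^2)^2$. Hence $\mathbb Ed_e(\Delta_e)\le C\,\mathbb E\Delta_e^2$, and $\mathbb E\ell(\Delta)\ge-Cns$.

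A slab column $Z_h$ has density at least $e^{-Cn}n^{n/2}(2b_\theta+\|Z_h\|^2)^{-a_\theta-n/2}$. Since $n\Omega^{-1}\preceq\bar\Lambda$, we have $\mathbb E\|Z_h\|^2\le2\bar\Lambda_{hh}$. The Gaussian priors contribute at least $-Cns$. By Jensen's inequality again, $\mathbb E\log\pi\ge-\frac n2\log\det(\bar\Lambda/n)-Cns$. Adding the three terms proves the lemma. ∎

**Lemma S4 (Upper bound).** *Fix $\eta>0$. Let $s,k_0\le\sqrt n$, and let Assumption 3 hold at a level $N\le n/\log n$. Let $\mathsf b$ omit at most $N$ nodes and attributes. If $\mathcal F$ is determined by $\|\tilde Z\|$ and $\tilde Z_G^\top J\tilde Z_G$, then*
$$\int_{\mathcal F}e^{-\eta\|\Delta_{\mathsf b}\|^2}d\Pi_s\le\Pi_s(\mathcal F)\exp(-\mathcal V+Cnk_0+\rho_s),$$
*where*
$$\rho_s=Cqk_0\log n-(k_0-s)_+(c\zeta_0-Cnk_0).$$
*If $\lambda_0^2\ge C(n+q\log n)$, one may instead take $\rho_s=-c(k_0-s)_+\lambda_0^2$.*

*Proof.* Put $\Lambda'=Z_{0G}^\top JZ_{0G}$ and $S'=\Lambda'+B_{0G'}^\top B_{0G'}$, and define $\bar\Lambda',\Omega'$ from them as before. Since $Z_0$ is centred,
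$$\Lambda\succeq\Lambda'\succeq\Lambda-2\sum_{i\notin G}z_{0i}z_{0i}^\top.$$
Assumption 3 and $\bar\Lambda\preceq2\Omega$ give $\bar\Lambda'\succeq\frac34\bar\Lambda$ and $\Omega'\succeq\frac38\Omega$.

Let $\sigma_1\ge\dots\ge\sigma_{k_0}$ be the leading singular values of $T_0=JZ_{0G}[Z_{0G}^\top J,\,B_{0G'}^\top]$. Their squares are the eigenvalues of $S'^{1/2}\Lambda'S'^{1/2}$. The matrix $\bar\Lambda'\Omega'$ has the same eigenvalues as $nI+S'+S'^{1/2}\Lambda'S'^{1/2}$, and $\operatorname{tr}S'\le Cnk_0$. For positive semidefinite matrices, $\det(I+U+U')\le e^{\operatorname{tr}U}\det(I+U')$. Therefore
$$\prod_h(1+\sigma_h^2/n)\ge e^{-Ck_0}\det(\bar\Lambda\Omega/n),\qquad\sigma_{k_0}^2\ge c\zeta_0-Cnk_0.\tag{S1}$$

Let $P^\perp$ project onto the orthogonal complement of $\mathbf 1$ and the columns of $Z_G$. Let $\lambda_h,\mu_h',\mu_h$ be the decreasing eigenvalues of $Z_G^\top JZ_G,\Lambda',\Lambda$, padded with zeros. We have $P^\perp[\Delta^A_{GG}J,\Delta^Y_{GG'}]=-P^\perp T_0$. Together with the Eckart–Young and Hoffman–Wielandt inequalities, this gives
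$$4\|\Delta_{\mathsf b}\|^2\ge\|\Delta_{\mathsf b}\|^2+\sum_h(\lambda_h-\mu_h')^2+(k_0-s)_+\sigma_{k_0}^2+\|P^\perp T_0\|^2.\tag{S2}$$

*Intercepts and loadings.* For a standard Gaussian vector $x$ and any $w$, we have $\mathbb Ee^{-\|Ux+w\|^2}\le\det(I+2U^\top U)^{-1/2}$. Given $Z$, integrate the first term of (S2) over $(\alpha,\gamma,B)$. The result is at most
$$(cn)^{-(|G|+|G'|)/2}\prod_h(1+c\lambda_h)^{-|G'|/2}.$$
Here we used $\|\alpha\mathbf 1^\top+\mathbf 1\alpha^\top\|^2\ge2|G|\|\alpha\|^2$ and a Schur complement for the design $[\mathbf 1,Z_G]$.

For the first value of $\rho_s$, bound the product by $1\le\det(\bar\Lambda)^{-q/2}e^{Cqk_0\log n}$, and apply (S1) to the third term of (S2).

For the second value, consider each $h\le k_0$. If $\lambda_h\ge\mu_h/4$, its factor is at most $C^q(1+\mu_h)^{-|G'|/2}$. Otherwise, as $\mu_h'\ge\mu_h/2$, the second term of (S2) supplies the factor
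$$e^{-\eta\mu_h^2/64}\le(1+\mu_h)^{-q/2}e^{-c\lambda_0^2}.$$
Every $h>s$ is of this second kind.

*Directions.* The column space of $JZ_G$ is uniform among $s$-dimensional subspaces of $\mathbf 1^\perp$, and it is independent of $\mathcal F$. We may equivalently fix it and draw the left singular vectors $u_h$ of $T_0$ uniformly. Then $\|P^\perp T_0\|^2=\sum_h\sigma_h^2\|P^\perp u_h\|^2$.

Put $d=|G|-s-k_0-2$. Given $u_1,\dots,u_{h-1}$, the vector $u_h$ is uniform on the unit sphere of a space of dimension $n_h\in[d+2,n]$. This space contains a $d$-dimensional subspace of the range of $P^\perp$. So $\|P^\perp u_h\|^2$ dominates a $\mathrm{Beta}(d/2,(n_h-d)/2)$ variable. Its density is at most $(n/2)^{d/2}x^{d/2-1}/\Gamma(d/2)$, so its Laplace transform at $t$ is at most $\min\{1,(n/2t)^{d/2}\}$. Hence
$$\mathbb Ee^{-\eta\|P^\perp T_0\|^2/4}\le e^{Cnk_0}\prod_h(1+\sigma_h^2/n)^{-d/2}.$$

Replacing $d,|G|,|G'|$ by $n,n,q$ costs at most $C(N+s+k_0)k_0\log n\le Cnk_0$ in the exponent. Now apply (S1). ∎

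We combine these lemmas as follows. Let $t\ge C(s+k_0)n\log n$ and $8(s+k_0+2)\sqrt t\le N\le n/\log n$. By Fubini's theorem,
$$\mathbb E_0\Big[\mathbb 1_{\mathcal A}\int_{\mathcal E}e^\ell d\Pi_s\Big]=\int_{\mathcal E}P_\xi(\mathcal A)\,d\Pi_s$$
for any parameter set $\mathcal E$. Lemma S2(i) gives
$$\int_{\mathcal L>t}P_\xi(\mathcal A)\,d\Pi_s\le e^{-\mathcal V-ct}.\tag{S3}$$
If $\mathcal L(\Delta)\le t$, Lemma S1 provides a block that omits at most $N$ nodes and attributes and has $\|\Delta_{\mathsf b}\|_\infty\le1$. Let $\mathsf b$ be the first such block in a fixed list. The list has at most $(n+q+1)^N\le e^{Cn}$ members. For $u\ge0$ and events $\mathcal F_{\mathsf b}$ as in Lemma S4, Lemmas S2(ii) and S4 give
$$\int_{\{\mathcal L\le t,\ \|\Delta_{\mathsf b}\|^2\ge u\}\cap\mathcal F_{\mathsf b}}P_\xi(\mathcal A)\,d\Pi_s\le e^{-\mathcal V+Cn(s+k_0)-cu+\rho_s}\max_{\mathsf b}\Pi_s(\mathcal F_{\mathsf b}).\tag{S4}$$

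### C.2 Proof of Theorem 1

The hypotheses imply $r_n\le n^{1/3}$ and $p\ge C_0nk_0$. For $s\ne k_0$ we have $s+k_0\le3k_0|s-k_0|$. By Proposition 1, the prior odds of $s>k_0$ against $k_0$ are thus at most $e^{-(s-k_0)p/2}$.

We have $\mathbb E_0m_s=1$, and $m_{k_0}\ge e^{-Cnk_0\log n}$ by Lemma S3. So the dimensions $s>k_0+C'nk_0\log n/p$ have total expected posterior probability at most $e^{-n\log n}$. This step does not use Assumption 3.

The remaining dimensions satisfy $s\le C'r_n$. Take $t=C''r_n(n\log n+p)$ with $C''$ large. The conditions for (S3) and (S4) hold once $C_0$ is large. Divide these bounds by that of Lemma S3 and apply Proposition 1. The term $\mathcal V$ cancels, leaving
$$\mathbb E_0[\mathbb 1_{\mathcal A}\Pr(K^*=s\mid X)]\le e^{-n\log n}+\exp\{(k_0-s)p+Cnk_0|s-k_0|+\rho_s\}.$$
Use the first value of $\rho_s$ in case (a) and the second in case (b). For $s>k_0$, the condition on $p$ makes the last exponent at most $-3n|s-k_0|$. For $s<k_0$, the condition on $\zeta_0$ or $\lambda_0$ does the same. Sum over $s$ and add $P_0(\mathcal A^c)$. ∎

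### C.3 Proof of Proposition 2

**Lemma S5.** *Let $w\in\mathbb R^n$ have fixed magnitudes $|w_i|\le\epsilon n^{-1/4}$ and independent uniform signs. For $\epsilon\le c$,*
$$\mathbb E_0\big\{\mathbb E_we^{\ell^A(ww^\top)}-1\big\}^2\le C\epsilon^4.$$

*Proof.* For $e=(i,i')$, let $\omega_e$ be the product of the two signs. The edge probability changes by $f_e\omega_e+g_e$, where $|f_e|\le\epsilon^2/\sqrt n$ and $|g_e|\le\epsilon^4/n$. With an independent copy $\omega'$, the second moment of the mixture is
$$\mathbb E\prod_e\Big\{1+\frac{(f_e\omega_e+g_e)(f_e\omega_e'+g_e)}{b_e''(\Theta_{0e})}\Big\}.$$
Use $1+x\le e^x$. The exponent is a constant $O(\epsilon^8)$ plus three centred quadratic forms in independent signs, each of Frobenius norm $O(\epsilon^4)$. Hölder's inequality and (F3) bound the expectation by $1+C\epsilon^4$. ∎

Append to $Z_0$ such a column with $|w_i|=\epsilon n^{-1/4}$, and give it zero loadings. With probability tending to one, the new centred Gram matrix dominates $\frac12\operatorname{diag}(\Lambda,\epsilon^2\sqrt n)$ and all leverages are $O(1/n)$. By Lemma S5, the mixture over these truths is within total variation $C\epsilon^2+o(1)$ of $P_0$. Taking $\epsilon$ small proves the proposition. ∎

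## D Proofs for Strong Factors

**Outline.** Lemma S6 shows that an overfitted posterior draw is a nearly correct $k_0$-dimensional model plus a small, evenly spread matrix $W$. Lemma S7 shifts the correct part so as to remove its first-order interaction with $W$. The shift is analogous to the change of variables in semiparametric Bernstein–von Mises theory (Castillo and Rousseau, 2015). A change of measure then controls the remaining interaction.

### D.1 Local notation

Assumptions 1, 2 and 4 are in force, and $s\ge k_0$ is fixed. Constants may depend on $s$. The letter $L$ denotes a sufficiently large power of $\log n$, and $\tilde O$ hides such powers. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. Probability here refers jointly to $X\sim P_0$ and a draw from $\Pi_s(\cdot\mid X)$. All bounds are uniform over truths that satisfy the assumptions.

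A *line* $l$ is a node or an attribute. Each $e\in\mathcal I$ lies on two lines $l,l'$. For a $k_0$-column parameter $\xi_0+x$, let $x_l\in\mathbb R^{k_0+1}$ be the coordinates of line $l$. Then
$$\Theta(\xi_0+x)-\Theta_0=Dx+Q(x,x),\qquad(Dx)_e=u_{le}^\top x_l+u_{l'e}^\top x_{l'}.$$
The vectors $u_{le}$ are bounded, and $\sum_{e\in l}u_{le}u_{le}^\top\succeq cnI$. The map $Q$ is symmetric and bilinear, takes values of bounded rank, and satisfies $|Q_e(x,x)|\le\|x_l\|\|x_{l'}\|$. The adjoint $D^\top$ is taken with respect to $\langle\cdot,\cdot\rangle$. Let $V$ and $V'$ denote entrywise multiplication by $b_e''(\Theta_{0e})$ and $b_e'''(\Theta_{0e})$.

Let $\mathcal T=\{x:\mathbf 1^\top x_Z=0,\ Z_0^\top x_Z\text{ symmetric}\}$, and let $P$ project onto $\mathcal T^\perp$. For $x\in\mathcal T$, the network part of $Dx$ has squared norm at least $2n\|x_\alpha\|^2+2\lambda_0\|x_Z\|^2$. Its diagonal contributes only $O(\|x_\alpha\|^2+\|x_Z\|^2)$. The attribute part has squared norm at least $cn(\|x_\gamma\|^2+\|x_B\|^2)-Cn\|x_Z\|^2$. Hence
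$$\langle Dx,Dx\rangle\ge cn\|x\|^2\quad(x\in\mathcal T).\tag{S5}$$
The infinitesimal rigid motions lie in $\ker D$, and their dimension equals the codimension of $\mathcal T$. So $D\mathcal T$ is the whole range of $D$. Since $\|D\|_{\rm op}^2\le Cn$, the matrix $H=D^\top VD+nP$ satisfies $cnI\preceq H\preceq CnI$.

Put $\hat y=H^{-1}D^\top E$, and let $E^A$ be the network part of $E$. Bounded $b''$ makes the observations uniformly sub-Gaussian under every parameter. Therefore the following event $\mathcal A'$ holds w.o.p.:
$$\|E\|_{\rm op}\le C\sqrt n,\qquad\|D^\top E\|_\infty+\|D^\top E^A\|_\infty\le\sqrt n\log n,\qquad\|\hat y\|_\infty+\|P\hat y\|\le\frac{\log n}{\sqrt n}.$$

Let $\mathcal N$ be an $n^{-2}$-net, of size $n^{O(1)}$, of the motions (1) with $\|w\|\le C$. We use the following *alignment property*. Let $\xi_1$ have $k_0$ columns with $\|Z_1\|^2\le Cn$, and let $|G^c|=o(n)$. Suppose $\|(\Theta^A(\xi_1)-\Theta_0^A)_{GG}\|^2\le nR$ with $1\le R\le n$. Then for some $g\in\mathcal N$, the vector $x=g\xi_1-\xi_0$ satisfies
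$$\sum_{i\in G}\|x_i\|^2\le CR,\quad\text{and also }\|Px\|\le1/n\text{ if }G\text{ contains all nodes}.\tag{S6}$$
To see this, match the means over $G$ and apply (F4) to the centred positions. This bounds the position errors, and subtracting their contribution bounds the intercept errors. When $G$ contains all nodes, the optimal rotation puts $x$ in $\mathcal T$. Rounding the motion to the net changes the node coordinates by $O(n^{-3/2})$ in norm.

### D.2 Technical lemmas

**Lemma S6 (Separation of scales).** *W.o.p. the columns split into $k_0$ main columns with $\theta_h\asymp1$ and $s-k_0$ extra columns, with the following properties. Let $\xi_1$ consist of the intercepts and the main columns, and let $\xi_2=(\theta_h,Z_h,B_h)_{h\text{ extra}}$.*

*(i) For some $g\in\mathcal N$, the vector $x=g\xi_1-\xi_0$ satisfies $\|x\|\le L$ and $\|Px\|\le1/n$.*

*(ii) $\xi_2$ belongs to the set $\mathcal W$ on which every extra column satisfies*
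$$\theta_h\le Cn^{-1/2},\quad\|Z_h\|_\infty\le Ln^{-1/4},\quad\|B_h\|_\infty\le L,\quad\|Z_h\|^2(\|Z_h\|^2+\|B_h\|^2)\le Ln.$$

Write $W=\sum_{h\text{ extra}}Z_h[Z_h^\top,B_h^\top]$, so that $\Theta(\xi)=\Theta(\xi_1)+W$. On $\mathcal W$ we have $\|W\|=\tilde O(\sqrt n)$ and $\|W\|_\infty=\tilde O(n^{-1/4})$.

*Proof. Step 1: a good block.* Apply (S3), (S4) and Lemma S3 with $t=Cn\log n$ and $N=C\sqrt{n\log n}$. Assumption 3 holds automatically, and $\rho_s=0$. We obtain w.o.p. that $\mathcal L(\Delta)\le t$ and that the selected block satisfies
$$\|\Delta_{\mathsf b}\|^2\le Cn,\qquad\tilde Z_G^\top J\tilde Z_G\succeq cnI,\qquad\|\tilde Z\|^2\le Cn.\tag{S7}$$
Indeed, for any $K$, suitable constants make the last two conditions fail with prior probability at most $e^{-Kn}$. For the middle one, the least singular value of $J\tilde Z_G$ is at least $s^{-1/2}$ times the least distance from one column to the span of the others. Each squared distance is chi-squared with $|G|-s$ degrees of freedom.

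We also have $\ell^A(\Delta)\ge-Cn\log n$ w.o.p. This follows from Lemma S3, because $\mathbb E_0[e^\ell\,\mathbb 1\{\ell^A<-u\}]\le e^{-u}$.

By (S7), the eigenvalues of $Z_G^\top JZ_G$ are comparable to the ordered values $n\theta_h$. They also lie within $C\sqrt n$ of those of $\Lambda'$, padded with zeros. Hence $k_0$ of the variances are of order one, and the others are $O(n^{-1/2})$. Each extra column has $\|Z_h\|^2\le C\sqrt n$, so $\|W^A\|^2\le Cn$. By (S6), some $g$ gives $\sum_{i\in G}\|x_i\|^2\le C$.

*Step 2: the omitted nodes.* Let $\hat u_j=(1,z_j^\top)^\top$, where $z_j$ is the main position after applying $g$. For $i\notin G$ and $j\in G$,
$$\Delta_{ij}=x_i^\top\hat u_j+R_{ij},\qquad R_{ij}=(1,z_{0i}^\top)x_j+W_{ij}.$$
The matrix $R$ has bounded rank and $\|R\|^2\le Cn$. On $\mathcal A'$ we have $\|\sum_{j\in G}E_{ij}\hat u_j\|\le C\sqrt n\log n$, where $E_{ij}$ is the residual of the pair $\{i,j\}$. This uses $|E_{ij}|\le1$, $|G^c|\le N$ and the Cauchy–Schwarz inequality.

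For each unit vector $w$, at least $cn$ nodes $j\in G$ have $|w^\top\hat u_j|\ge c$. This holds for the true positions, which are bounded and well conditioned. It transfers to $\hat u_j$ because only $O(1)$ nodes of $G$ have $\|x_j\|$ above a given constant. Thus $\sum_{j\in G}\chi(x_i^\top\hat u_j)\ge cn\chi(\|x_i\|)$.

Pairs within $G$ contribute at most $C\sqrt n\|\Delta_{\mathsf b}\|\le Cn$ to $\ell^A$. Pairs within $G^c$ contribute at most $CN^2$, since a Bernoulli log-likelihood ratio against the truth is bounded above. Altogether,
$$-Cn\log n\le\ell^A(\Delta)\le Cn\log n+\sum_{i\notin G}\big\{C\sqrt n\log n\,\|x_i\|-cn\chi(\|x_i\|)\big\}.$$
It follows that $\sum_{i\notin G}\chi(\|x_i\|)\le C\log n$, and so $\sum_{i=1}^n\|x_i\|^2=\tilde O(1)$. Applying (S6) to all nodes, we choose $g$ again so that also $\|Px\|\le1/n$.

*Step 3: leaving out one line.* Let $\ell_l$ be the part of $\ell$ on line $l$. Let $\mu$ be the posterior of all parameters given the data off $l$. Then $\Pi_s(\cdot\mid X)\propto e^{\ell_l}\mu$. Under $\mu$, the parameters of $l$ follow their prior given $\theta$.

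Suppose that w.o.p. the set $\mathcal B=\{\sum_{e\in l}\Delta_e^2\le L\}$ has $\mu(\mathcal B)\ge n^{-C}$. The $\mu$-average $\bar\Delta$ of $\Delta$ over $\mathcal B$ is independent of the data on $l$. Jensen's inequality and a sub-Gaussian tail bound give, w.o.p.,
$$\int e^{\ell_l}d\mu\ge n^{-C}\exp\Big(\sum_{e\in l}E_e\bar\Delta_e-CL\Big)\ge e^{-CL}.$$
Consider the set where some parameter of $l$ exceeds $L$ prior standard deviations, given $\theta$. The integral of $e^{\ell_l}$ over it has expectation at most $Ce^{-L^2/2}$. So w.o.p. no parameter of $l$ is that large.

For an attribute $l$, the supposition follows from Steps 1 and 2 applied to the data off $l$. Place its main coordinates within $n^{-2}$ of those of $g^{-1}\xi_0$, and its extra coordinates within $n^{-2}$ of zero. This has prior probability at least $n^{-C}$ and implies $\mathcal B$. A union bound shows that w.o.p. all entries of $\gamma$ and $B$ are $\tilde O(1)$.

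*Step 4: the attribute errors.* For $j\in G'$, the vector $\Delta^Y_{Gj}-x_{Z,G}\beta_{0j}$ is a linear combination of $\mathbf 1$ and the columns of $Z_G$. The coefficient of an extra column $h$ is $\beta_{jh}$. By (S7),
$$cn\theta_h\beta_{jh}^2\le2\|\Delta^Y_{Gj}\|^2+\tilde O(1).$$
For each of the at most $N$ attributes outside $G'$, Step 3 gives $n\theta_h\beta_{jh}^2=\tilde O(\sqrt n)$. Summing over $j$ gives $\|Z_h\|^2\|B_h\|^2=\tilde O(n)$, and hence $\|W\|^2=\tilde O(n)$.

The matrix $\Delta-W$ has entries $\tilde O(1)$ and clipped loss $\tilde O(n)$, so $\|\Delta-W\|^2=\tilde O(n)$. Its column for attribute $j$ is $[\mathbf 1,Z_0+x_Z]x_j+x_Z\beta_{0j}$. This design has least singular value at least $c\sqrt n$. Hence $\sum_j\|x_j\|^2=\tilde O(1)$, which proves (i).

*Step 5: the node coordinates.* Apply Steps 1–4 to the data without node $i$. After recentring, that model satisfies the same assumptions with a larger $M$. Place the parameters of node $i$ as in Step 3. This again has prior probability at least $n^{-C}$, since the main variances are of order one and the extra variances are at most one. By (i) it implies $\mathcal B$. Step 3 and a union bound now give $\|\tilde Z\|_\infty=\tilde O(1)$ w.o.p., which completes (ii). ∎

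**Lemma S7 (The shift).** *For $\xi_2\in\mathcal W$, let $\tau$ minimize $\sum_ed_e(W_e+(D\tau)_e)$ over $\mathcal T$. Put $W^*=W+D\tau$ and $F_e=d_e'(W_e^*)$. Then $D^\top F=0$, and*
$$\|\tau\|=\tilde O(1),\qquad\|\tau\|_\infty=\tilde O(n^{-1/4}),\qquad\|\tau\|\le\frac Cn\|D^\top VW\|+\tilde O(n^{-1/4}).\tag{S8}$$
*Moreover, w.o.p. the vector $y=x-\tau$ belongs to*
$$\mathcal R=\{y:\|y\|_\infty\le L'n^{-1/2},\ \|Py\|\le L'n^{-1/2}\},$$
*where $L'$ is a sufficiently large power of $\log n$.*

*Proof.* The objective is strictly convex and coercive on $\mathcal T$. Since $D\mathcal T$ is the range of $D$, stationarity gives $D^\top F=0$.

Comparison with $\tau=0$ gives $\sum_e\chi((D\tau)_e)=\tilde O(n)$. By (S5), this sum is at least $cn\|\tau\|^2/(1+C\|\tau\|)$. So $\|\tau\|=\tilde O(1)$. We can therefore write $F_e=\tilde V_eW_e^*$ with $\tilde V_e\le C$ and $1/\tilde V_e=\tilde O(1)$. The stationarity equation of line $l$ is
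$$\sum_{e\in l}\tilde V_e\,(W_e+u_{le}^\top\tau_l+u_{l'e}^\top\tau_{l'})\,u_{le}=0.$$
It yields $\|\tau_l\|=\tilde O(\|W\|_\infty+\|\tau\|/\sqrt n)=\tilde O(n^{-1/4})$. Then $\tilde V_e=V_e+\tilde O(n^{-1/4})$, and the identity $D^\top\tilde VD\tau=-D^\top\tilde VW$ gives the last bound in (S8).

For the final claim, fix a choice of main columns, a motion $g$ and a line $l$. Condition on data in $\mathcal A'$ and on all parameters except $x_l$. Suppose that $\xi_2\in\mathcal W$, that $\|x_{-l}\|\le L$, and that the main variances are of order one.

Each $\Delta_e$ on $l$ is affine in $x_l$, with gradient $u_{le}+O(\|x_{l'}\|)$. So the conditional log-density $f$ of $x_l$ is concave. Only $\tilde O(1)$ lines have $\|x_{l'}\|$ above a given constant. Hence $cnI\preceq-\nabla^2f\preceq CnI$ on the unit ball around $\tau_l$.

At $x_l=\tau_l$ we have $\sum_{e\in l}(\Delta_e-W_e^*)^2=\tilde O(1)$. By the Cauchy–Schwarz inequality,
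$$\nabla f(\tau_l)=\sum_{e\in l}(E_e-F_e)u_{le}+\tilde O(\sqrt n).$$
The $F$ term vanishes, so $\|\nabla f(\tau_l)\|\le L_1\sqrt n$ for some power $L_1\ge\log n$ of $\log n$. By concavity, $f(\tau_l+w)\le f(\tau_l)-L_1\sqrt n\|w\|$ whenever $\|w\|\ge CL_1/\sqrt n$. Also $f(\tau_l+w)\ge f(\tau_l)-1$ for $\|w\|\le1/n$. So $\|y_l\|>CL_1/\sqrt n$ has conditional probability at most $n^Ce^{-cL_1^2}$.

Take a union bound over lines, motions and choices of columns. Finally, $Py=Px$. ∎

### D.3 Proof of Theorem 2

For $s<k_0$, apply (S3), (S4) and Lemma S3 with $t=Cn\log n$ and $\rho_s\le-cn^2$. They give $m_s/m_{k_0}\le e^{-n}$ w.o.p. The prior odds are fixed numbers. For the upper bound it thus suffices to show $m_s/m_{k_0}\le e^{-c\sqrt n}$ w.o.p. for each fixed $s>k_0$.

Let $\nu$ be the prior of $\xi_2$. The inverse gamma lower tail gives $\nu(\mathcal W)\le e^{-c\sqrt n}$. Let $\pi_g$ be the density of $g\xi_1-\xi_0$ under $\Pi_{k_0}$. With $U=Dy+Q(y,y)$, the function
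$$f_g(y)=e^{\ell(U)}\pi_g(y)/m_{k_0}$$
is a probability density. On $\|y\|=\tilde O(1)$, the gradient of $\log\pi_g$ has norm $O(\sqrt n)$, since every position column there has squared norm of order $n$. We work on $\mathcal A'$.

*Step 1: factorization.* Let $y\in\mathcal R$ and $\xi_2\in\mathcal W$. Then $\|y\|=\tilde O(1)$, $\|U\|_\infty=\tilde O(n^{-1/2})$ and $\|U\|+\|W^*\|=\tilde O(\sqrt n)$. At $x=\tau+y$,
$$\Delta=U+W^*+R,\qquad R=Q(\tau,\tau)+2Q(\tau,y).$$
The matrix $R$ has bounded rank and $\|R\|=\tilde O(\|\tau\|)$. Dropping it changes $\ell$ by $\tilde O(\sqrt n\|\tau\|)$. Next, $\ell(U+W^*)=\ell(U)+\ell(W^*)-\Psi$, where
$$\Psi=\sum_e\{d_e(U_e+W_e^*)-d_e(U_e)-d_e(W_e^*)\}.$$
Put $F_e'=b_e''(\Theta_{0e}+W_e^*)-V_e$. A Taylor expansion in $U_e$, with squares taken entrywise, gives
$$\Psi=\langle F,U\rangle+\tfrac12\langle F',U^2\rangle+O\Big(\sum_e|U_e|^3|W_e^*|\Big).$$
The remainder is $\tilde O(1)$, and $\langle F,Dy\rangle=0$ by Lemma S7. Both $\|F-VW\|$ and $\|F'-V'W\|$ are $\tilde O(\sqrt n\|\tau\|+n^{1/4})$. Further, $\|Q(y,y)\|+\|U^2\|=\tilde O(1)$ and $\|U^2-(Dy)^2\|=\tilde O(n^{-1/2})$. Define a symmetric matrix $M_W$ by
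$$y^\top M_Wy=\sum_eW_e\big\{V_eQ_e(y,y)+\tfrac12V_e'(Dy)_e^2\big\}.$$
We have shown that, for some power $L_2$ of $\log n$,
$$\frac{e^{\ell(\Delta)}\pi_g(\tau+y)}{m_{k_0}}\le e^{\ell(W^*)+\varrho}f_g(y),\qquad\varrho=|y^\top M_Wy|+L_2(\sqrt n\|\tau\|+n^{1/4}).\tag{S9}$$
These estimates also give $\varrho=\tilde O(\sqrt n)$ throughout $\mathcal R\times\mathcal W$.

*Step 2: Gaussian domination.* On $\mathcal R$, a Taylor expansion gives
$$\ell(U)=\langle E,Dy\rangle-\tfrac12y^\top Hy+\tilde O(\sqrt n).$$
Also $\log\pi_g$ varies by $\tilde O(\sqrt n)$ on $\mathcal R$. So $f_g$ is proportional there to the $N(\hat y,H^{-1})$ density $\varphi$, up to factors $e^{\pm\tilde O(\sqrt n)}$. Since $\int_{\mathcal R}\varphi\ge1/2$ on $\mathcal A'$ and $\int f_g=1$,
$$f_g\le e^{\tilde O(\sqrt n)}\varphi\quad\text{on }\mathcal R.\tag{S10}$$

*Step 3: change of measure.* By Lemmas S6 and S7 and by (S9), w.o.p.
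$$\frac{m_s}{m_{k_0}}\le2\binom s{k_0}\sum_{g\in\mathcal N}I_g,\qquad I_g=\int_{\mathcal W}e^{\ell(W^*)}\int_{\mathcal R}e^\varrho f_g\,dy\,d\nu.$$
The matrix $W^*$ depends on $\xi_2$ but not on the data. So the factor $e^{\ell(W^*)}$ turns $P_0$ into the law with natural parameter $\Theta_0+W^*$. Let $\mathbb Q$ draw $\xi_2$ from $\nu$, then $X$ from that law, and then $y$ from $N(\hat y(X),H^{-1})$.

Where $\varrho\le n^{0.4}$ use $\int f_g=1$, and elsewhere use (S10). This gives
$$\mathbb E_0[\mathbb 1_{\mathcal A'}I_g]\le\nu(\mathcal W)e^{n^{0.4}}+e^{\tilde O(\sqrt n)}\,\mathbb Q(\xi_2\in\mathcal W,\ \varrho>n^{0.4}).\tag{S11}$$

*Step 4: the interaction under $\mathbb Q$.* Write $M_W=\sum_eW_eN_e$. Each $N_e$ is deterministic and bounded, and it involves only the two lines through $e$. On $\mathcal W$,
$$\|M_W\|_{\rm op}\le Cn\|W\|_\infty=\tilde O(n^{3/4}),\qquad\|M_W\|\le C\sqrt n\|W\|=\tilde O(n).$$
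Given $\xi_2\in\mathcal W$, the vector $y$ has mean $H^{-1}D^\top F=0$. It is the image of independent centred sub-Gaussian variables under a linear map of norm $O(n^{-1/2})$. By (F3), $y^\top M_Wy$ is within $n^{0.37}$ of its mean, except with probability $e^{-n^{0.6}}$.

The covariance of $y$ differs from $\Sigma=H^{-1}D^\top VDH^{-1}+H^{-1}$ by $\tilde O(n^{-5/4})$ in operator norm. Also $\sum_e|W_e|=\tilde O(n^{3/2})$. So the mean of $y^\top M_Wy$ is
$$\sum_ec_eW_e+\tilde O(n^{1/4}),\qquad c_e=\operatorname{tr}(N_e\Sigma)=O(1/n),$$
with deterministic coefficients $c_e$.

Under $\nu$, the directions of $Z_h$ and $B_h$ are uniform on their spheres. For a fixed vector $w$ with bounded entries and a uniform unit vector $u$, we have $\Pr(|w^\top u|>Cn^{0.3})\le2e^{-n^{0.6}}$. Apply this to every line and every extra column. For any bounded deterministic coefficients $c_{le}$, outside an event of $\nu$-probability $Cne^{-n^{0.6}}$,
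$$\sum_l\Big(\sum_{e\in l}c_{le}W_e\Big)^2\le Cn^{0.6}\sum_{h\text{ extra}}\|Z_h\|^2(\|Z_h\|^2+\|B_h\|^2).$$
On $\mathcal W$ the right side is $\tilde O(n^{1.6})$.

Taking $c_{le}=nc_e$ gives $|\sum_ec_eW_e|=\tilde O(n^{0.3})$. Taking the coordinates of $V_eu_{le}$ gives $\|D^\top VW\|=\tilde O(n^{0.8})$, so $\sqrt n\|\tau\|=\tilde O(n^{0.3})$ by (S8). The probability in (S11) is therefore at most $Cne^{-n^{0.6}}$. Hence $\mathbb E_0[\mathbb 1_{\mathcal A'}I_g]\le e^{-c\sqrt n}$. Markov's inequality and $|\mathcal N|=n^{O(1)}$ prove the upper bound.

*Step 5: the lower bound.* Let $s=k_0+1$ and $q\le\sqrt n$. Let $\bar\nu$ be $\nu$ conditioned on $\|Z_s\|_\infty\le n^{-1/4}/\log n$ and $\|B_s\|_\infty\le n^{-2}$. This event has $\nu$-probability at least $e^{-\tilde O(\sqrt n)}$, as one sees by taking $\theta_s\le n^{-1/2}/\log^4n$.

Under $\bar\nu$ the signs of $Z_s$ remain independent and uniform. The attribute part of $\ell(W)$ is $o(1)$ on $\mathcal A'$. Lemma S5 thus gives $\int e^{\ell(W)}d\bar\nu\to1$ in $P_0$-probability. By Hoeffding's inequality, $\|D^\top VW\|=\tilde O(\sqrt n)$ outside a set of $\bar\nu$-probability $o(1)$. By Markov's inequality, removing this set changes the integral by $o_{P_0}(1)$.

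For the remaining $W$ and for $y\in\mathcal R$, we have $\|W\|_\infty\le n^{-1/2}$ and
$$\ell(U+W)-\ell(U)-\ell(W)=-\langle VW,U\rangle+O\Big(\sum_e|U_eW_e|(|U_e|+|W_e|)\Big)=\tilde O(\sqrt n).$$
So, with probability tending to one, $m_{k_0+1}/m_{k_0}\ge e^{-\tilde O(\sqrt n)}\max_g\int_{\mathcal R}f_g$. Lemma S7 with $s=k_0$ shows that this maximum is at least $1/(2|\mathcal N|)$ w.o.p. Since $k\ge k_0+2$, the prior probability of $K^*=k_0+1$ is a positive constant. Together with the upper bound, this proves the claim. ∎

### D.4 Proof of Theorem 3

Under each set of hypotheses, $\Pr(K^*=k_0\mid X)\to1$ in $P_0$-probability. It therefore suffices to consider $\Pi_{k_0}(\cdot\mid X)$, for which $W=0$ and $\tau=0$. Lemma S7 gives $x\in\mathcal R$ w.o.p., so $\|\Delta\|_\infty=\tilde O(n^{-1/2})$. By (S7), $\|\Delta_{\mathsf b}\|^2\le Cn$. The $\tilde O(n^{3/2})$ entries outside the block contribute $\tilde O(\sqrt n)$ to $\|\Delta\|^2$. Hence $\|\Delta\|^2\le Cn$. ∎
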